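# An exact branch-and-bound algorithm with polylogarithmic smoothed tree size for stochastic integer programs with few tender variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage stochastic programs with $S$ equally likely scenarios, complete integer or mixed-integer recourse, and a bounded first stage that acts on the second through a fixed number $m$ of tender variables. The objective is discontinuous and can have order $S^m$ pieces. We develop a branch-and-bound algorithm that always returns an exact optimum. When the linking right-hand sides and the first-stage costs carry Gaussian noise, it uses $(\log S)^{O(m)}$ nodes and $S(\log S)^{O(m)}$ arithmetic operations in expectation, after tabulating each scenario's value function once. Each node also requires one linear optimization over the first-stage set. The constants depend on $m$, the range of the tenders, the noise level and bounds on the data. On simple integer recourse instances of the same model, every method that convexifies the scenarios separately needs $\Omega(S^{m/3}/\log^m S)$ nodes with constant probability. Without noise, the problem is W[1]-hard in $m$.

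**Keywords:** stochastic integer programming, branch-and-bound, tender variables, smoothed analysis.

## 1 Introduction

In a two-stage stochastic program, a decision $x$ is made, one of $S$ scenarios is observed, and a corrective action $y$ is then chosen. With equally likely scenarios, as in sample average approximation [1], the problem is

$$\text{(SIP)}:\qquad \min_{x\in X}\; cx+\frac1S\sum_{s=1}^S v_s(h^s+Tx),$$

where

$$v_s(b)=\min\{f^sy \mid D^sy\ge b,\ y\in Y^s\},\qquad b\in\mathbb R^m .$$

Here $X\subseteq\mathbb R^{n_1}$, the sets $Y^s\subseteq\mathbb R^{n_2}$ impose integrality on some or all components of $y$, and transposes are omitted. The components of $\chi=Tx$ are the *tender variables*. Every scenario brings its own discontinuities, so the objective can have order $S^m$ pieces even when the scenario problems are tiny. We ask how many of these pieces an exact algorithm must examine.

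Schultz, Stougie and van der Vlerk [19] solve the pure-integer recourse case by enumerating a candidate set. Carøe and Schultz [5] combine branching with Lagrangian bounds. Ahmed, Tawarmalani and Sahinidis [2] observed that, for pure-integer recourse, all discontinuities are axis-parallel in the tender space. They used this to obtain a finite branch-and-bound algorithm. It avoids much of the enumeration in their experiments, but the finiteness proof bounds the tree only through the total number of pieces, and it does not carry over to mixed-integer recourse. Convergent decomposition methods for the mixed-integer case have since been obtained through scaled cuts [21] and nonlinear multipliers [22].

The dependence on $S$ has been studied in parameterized complexity. If all variables are integer and the blocks have bounded size and entries, nearly linear time is possible [10]; see [16] for recent developments. Continuous variables change the picture. Brand, Koutecký, Lassota and Ordyniak [4] give an algorithm whose exponent of $S$ is the number of first-stage variables, and they prove W[1]-hardness. For the closely related weighted depth problem for $S$ boxes in $\mathbb R^m$, Chan [7] obtains the exponent $m/2$.

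Outside the worst case, Dey, Dubey and Molinaro [11] bound branch-and-bound trees for random binary programs by counting nearly optimal solutions. Dey, Molinaro and Xu [12] extend this approach to dual decomposition. They obtain quasi-polynomial trees for two-stage binary packing programs with uniformly random coefficients. Their first stage is discrete, so the difficulty addressed here does not arise.

In this paper, we show that enumeration can be avoided almost entirely in the smoothed model of Spielman and Teng [20]. We assume complete recourse, a bounded tender range and the bounds on the data stated in Section 2. An adversary chooses the instance, and Gaussian noise is added to $c$ and to the $h^s$. For fixed $m$, our algorithm solves the resulting instance exactly with $O(\log^{9m+2}S)$ nodes in expectation. The remaining arithmetic is nearly linear in $S$. The first stage may have any dimension and may contain integer variables. The second stage may be pure-integer of any size, or mixed-integer of bounded size. All bounds used for fathoming are valid on every instance, so the noise affects only the running time. To our knowledge, no earlier exact method for this class had a guarantee, worst-case or probabilistic, in which the exponent of $S$ is independent of the dimension.

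The main idea is a second use of the geometry found in [2]. In a tender cube of side $k$, about $Sk$ scenarios jump, but only about $Sk^2$ jump more than once. The single jumps occur in finitely many directions. They therefore add up to a few *univariate* step functions, whose distance from linearity can be computed exactly. Under noise, these functions behave like random walks. We prove that such a walk leaves only polylogarithmically many intervals competitive at each accuracy, whatever the jump sizes, the constraints and the rest of the objective. This brackets the optimal value over a cube to second order in $k$. The noise in $c$ then prevents the clustering of cubes [13] near the optimum.

The isolation argument is in the spirit of Beier and Vöcking [3], and of the polylogarithmic query bound of Grill, Valko and Munos [14] for maximizing a Brownian path. Our count of cubes uses Minty's parametrization of monotone operators [18]. The results are theoretical: the constants are large, and we have not optimized the powers of $\log S$.

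Section 2 states the assumptions. Section 3 passes to the tender space, and Section 4 describes the objective on a small cube. The algorithm is given in Section 5 and analyzed in Section 6. Section 7 treats technology matrices with finitely many values, and Section 8 proves the lower bounds.

## 2 Assumptions

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf 1$ for the all-ones vector. A *lattice cube* is a set $j+[0,1]^m$ with $j\in\mathbb Z^m$. Let $S\ge2$. All numerical parameters are bounded by one given integer $\Gamma\ge 2m$.

**(A1)** $X$ is nonempty and compact, $\|T\|\le\Gamma$, and $|Tx|<\Gamma$ on $X$. An oracle solves the *first-stage problem* $\min\{(c+pT)x\mid x\in X,\ Tx\in P\}$ for any $p\in\mathbb R^m$ and any polytope $P$.

**(A2)** Each $v_s$ is finite and lower semicontinuous (l.s.c.) on $\mathbb R^m$, and $|v_s(b)-v_s(b')|\le\Gamma$ whenever $|b-b'|\le1$.

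**(A3)** We are given a set $\mathcal A\subset\mathbb Z_+^m\setminus\{0\}$ of pairwise nonparallel vectors with $a\mathbf 1\le\Gamma$. The hyperplanes $\{b\mid ab=j\}$, with $a\in\mathcal A$ and $j\in\mathbb Z$, are called *walls*. Each $v_s$ is $\Gamma$-Lipschitz for $|\cdot|$ on each open region cut out by the walls.

**(A4)** For each $s$ and each lattice cube, we have access to a *table*, which does not depend on $h^s$. It lists at most $\Gamma$ hyperplanes, including those of the facets, such that $v_s$ is affine on each open region into which they cut the cube. It also lists these affine functions.

Only the probabilistic analysis uses the last assumption.

**(A5)** $h^s=\bar h^s+\xi^s$ and $c=\bar c+\zeta$. The components of $\zeta,\xi^1,\dots,\xi^S$ are independent centered Gaussians with standard deviations at least $1/\Gamma$. All other data are deterministic.

By conditioning on the excess noise, we may assume in the analysis that all standard deviations equal $\sigma=1/\Gamma$. Conditioning also shows that the other data may be random, provided they are independent of the noise. In particular, the model covers sampled scenarios with nondegenerate Gaussian right-hand sides.

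If $X$ is a polytope, the first-stage problem is a linear program. We count arithmetic operations on real numbers, including rounding. The letter $C$ denotes positive quantities bounded by a polynomial in $\Gamma$ whose degree and coefficients depend only on $m$. Its value may change between occurrences.

For pure-integer recourse with integral $D^s$, as in [2], we have $v_s(b)=v_s(\lceil b\rceil)$. Lower semicontinuity, (A3) and (A4) are then automatic, with $\mathcal A$ consisting of the unit vectors. A table costs one integer program, and there is no restriction on $n_2$. The mixed-integer case is covered by the following consequence of standard results.

**Proposition 2.1.** *Let $Y^s=\{y\in\mathbb Z^p\times\mathbb R^{n_2-p}\mid A^sy\ge g^s\}$, where $A^s$ has no repeated rows. Suppose that $D^s,A^s,g^s$ are integral, that the entries of $D^s,A^s,f^s$ are at most $\Delta$ in absolute value, and that $v_s$ is finite everywhere. Then (A2)–(A4) hold with $\Gamma$ depending only on $m,n_2,\Delta$. The work to compute a table is bounded in terms of the same parameters.*

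**Proof:** Drop the index $s$, and let "bounded" refer to $m,n_2,\Delta$. The matrices are rational, so the linear relaxation has a finite value. We use two results of Cook, Gerards, Schrijver and Tardos [9]. First, every optimal solution of the relaxation lies within a bounded distance of an optimal mixed-integer solution. Second, the optimal set of the relaxation is Lipschitz in $b$, with a bounded constant. These give the inequality in (A2). They also show that, on a lattice cube, the integer part $y_I$ may be restricted to a list of bounded length. The list is found by solving the relaxation at one corner.

Fix $y_I$, and use the subscript $R$ for the continuous columns. By Farkas' lemma, the remaining linear program is feasible exactly when

$$\lambda(b-D_Iy_I)+\mu(g-A_Iy_I)\le0$$

for all extreme rays $(\lambda,\mu)$ of $\{(\lambda,\mu)\ge0\mid\lambda D_R+\mu A_R=0\}$. These rays can be chosen integral and bounded. The domain is therefore a closed polyhedron defined by inequalities $\lambda b\le j$ with $j\in\mathbb Z$. On this domain, the value is the maximum of a bounded number of affine functions with bounded slopes, one for each dual vertex.

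Only boundedly many vectors $\lambda\neq0$ occur over all scenarios. For each class of parallel ones, put a common positive integer multiple in $\mathcal A$. On an open region cut out by the walls, each of the above value functions is either identically $+\infty$ or Lipschitz with a bounded constant. Taking the minimum over $y_I$ gives (A3). On each lattice cube, $v$ is a finite minimum of l.s.c. functions, so it is l.s.c. For (A4), take the facets, the walls meeting the cube, and the hyperplanes on which two distinct affine functions above agree. □

## 3 Problem Transformation

Multiply the objective by $S$, and write

$$\Psi^s(\chi)=v_s(h^s+\chi),\qquad \Psi=\sum_s\Psi^s,\qquad F(x)=Scx+\Psi(Tx),\qquad z^*=\min_{x\in X}F(x).$$

The function $\Psi$ is l.s.c. and nondecreasing. The search takes place in $P^0=[-\Gamma,\Gamma]^m$.

A *cell* is a closed, full-dimensional polytope. Discontinuities may lie on the boundary of a cell, so we evaluate the objective by limits from inside. For a bounded measurable function $G$ on a cell $P$, let

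$$G_P(\chi)=\lim_{r\downarrow0}\ \operatorname{ess\,inf}\{G(\chi')\mid\chi'\in P,\ |\chi'-\chi|<r\},$$

$$\operatorname{val}(P;G)=\min\{Scx+G_P(Tx)\mid x\in X,\ Tx\in P\}.$$

Since $G_P$ is l.s.c., the minimum is attained unless the feasible set is empty, in which case it is $+\infty$. We put $\operatorname{val}(P)=\operatorname{val}(P;\Psi)$. If $G$ is affine, then $G_P=G$, and $\operatorname{val}(P;G)$ is obtained from one first-stage problem.

**Lemma 3.1.**

(i) *If $|G-G'|\le e$ almost everywhere on $P$, then $\operatorname{val}(P;G)\le\operatorname{val}(P;G')+e$.*

(ii) *If $P$ is a finite union of cells $P_i$, then $\operatorname{val}(P;G)=\min_i\operatorname{val}(P_i;G)$.*

(iii) *If $x$ attains $\operatorname{val}(P)$, then $z^*\le F(x)\le\operatorname{val}(P)$. Moreover, $\operatorname{val}(P^0)=z^*$.*

**Proof:** Part (i) is immediate. For (ii), a small neighborhood of $\chi$ meets only those $P_i$ that contain $\chi$. Hence $G_P(\chi)$ is the minimum of the corresponding values $G_{P_i}(\chi)$.

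For (iii), lower semicontinuity gives $\Psi\le\Psi_P$ on $P$. If $\chi$ is interior to $P$, the points $\chi'\le\chi$ of $P$ have positive measure in every neighborhood of $\chi$. Monotonicity then gives $\Psi_P(\chi)\le\Psi(\chi)$. By (A1), every feasible tender is interior to $P^0$. □

## 4 Structural Properties

Set

$$L=\lceil(3m+6)\ln S\rceil,\qquad k_0=\frac1{2m\Gamma L}.$$

We use Bernstein's inequality in the following form. If $Z$ is a sum of independent variables with values in $[0,b]$, then

$$\Pr\Big(|Z-\mathrm EZ|>\sqrt{2L\operatorname{Var}Z}+bL\Big)\le2e^{-L}.\tag{1}$$

Fix a cube $K=l+[0,k]^m\subseteq P^0$ with $k\le k_0$. For $a\in\mathcal A$, the function

$$t_a(\chi)=\frac{a(\chi-l)}{k\,a\mathbf 1}$$

maps $K$ onto $[0,1]$. Let $\mathcal B_s$ be the union, over all lattice cubes, of the parts of the cube that lie on its table hyperplanes. We classify the scenarios relative to $K$.

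- Scenario $s$ is *simple of type $a$* if, for some $\tau_s\in(0,1)$, the point $w^s=h^s+l+\tau_sk\mathbf 1$ lies on a wall with normal $a$, and every other wall is at distance greater than $k$ from $w^s$.
- A scenario that is not simple is *affine* if $h^s+K$ misses $\mathcal B_s$, and *residual* otherwise.
- A residual scenario is *rough* if $h^s+K$ meets a wall.

For an affine scenario, $\Psi^s$ is affine on $K$. Let $n(K)$ be the number of simple or residual scenarios, and $n'(K)$ the number of rough ones.

**Lemma 4.1.** *A simple scenario has a unique type $a$ and threshold $\tau_s$. There are numbers $v_s^-$ and $J_s\in[0,\Gamma]$, depending only on $s$ and $w^s$, such that*

$$\big|\Psi^s(\chi)-v_s^--J_s\,1[t_a(\chi)>\tau_s]\big|\le\Gamma k\quad\text{for almost all }\chi\in K.\tag{2}$$

**Proof:** We have $w^s\in h^s+K\subseteq w^s+[-k,k]^m$. The last cube meets only one wall, which proves uniqueness. By (A3), $v_s$ is Lipschitz on each side of this wall within the cube. Let $v_s^-$ and $v_s^-+J_s$ be its limits at $w^s$ from the lower and upper sides. Monotonicity and (A2) give $0\le J_s\le\Gamma$. The point $h^s+\chi$ is on the upper side exactly when $t_a(\chi)>\tau_s$, and (2) follows. □

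The next two lemmas assume (A5).

**Lemma 4.2.** *With probability at least $1-4e^{-L}$,*

$$n(K)\le C(Sk+L)\quad\text{and}\quad n'(K)\le C(Sk^2+L).$$

**Proof:** Put $u^s=h^s+l$. The suprema of its density over the lattice cubes sum to at most $(1+1/\sigma)^m\le C$. Hence a set that has volume at most $\theta$ in every lattice cube contains $u^s$ with probability at most $C\theta$.

If $s$ is simple or residual, then $u^s$ is within distance $k$ of a wall or of $\mathcal B_s$. In each lattice cube this confines $u^s$ to $C$ slabs, each of volume at most $2mk$. The probability is thus at most $Ck$.

If $s$ is rough, a wall meets $h^s+K$. Its normal is nonnegative, so it meets the diagonal $\{u^s+\tau k\mathbf 1\mid0\le\tau\le1\}$, almost surely with $0<\tau<1$. Since $s$ is not simple, a second wall is within distance $k$ of the meeting point. Parallel walls are at distance at least $1/\Gamma>k$. Thus $u^s$ is within distance $2k$ of two nonparallel walls. Their normals have a nonzero integral $2\times2$ minor, so each pair accounts for volume at most $(4\Gamma k)^2$ in a lattice cube. Only $C$ pairs are relevant to each cube, and the probability is at most $Ck^2$.

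The scenarios are independent, so (1) completes the proof. □

Fix $a\in\mathcal A$, and let $\Sigma_a$ be the set of simple scenarios of type $a$. Let $\mathcal F_a$ be the $\sigma$-field generated by $c$, the set $\Sigma_a$, the points $w^s$ for $s\in\Sigma_a$, and the vectors $h^s$ for $s\notin\Sigma_a$. It determines the jump sizes $J_s$ but not the thresholds.

**Lemma 4.3.** *Given $\mathcal F_a$, the thresholds $\tau_s$, $s\in\Sigma_a$, are independent. Outside an event in $\mathcal F_a$ of probability at most $2mSe^{-L}$, their conditional densities on $(0,1)$ lie between $e^{-\eta}$ and $e^{\eta}$, where $\eta=m\Gamma kL\le1/2$.*

**Proof:** The condition on other walls involves only $w^s$. On each wall, the map $(w,\tau)\mapsto w-\tau k\mathbf 1$ is injective with constant Jacobian. Hence the thresholds are conditionally independent, and $\tau_s$ has density proportional to

$$\exp\big(-\|d^s-\tau k\mathbf 1\|^2/2\sigma^2\big),\qquad d^s=w^s-l-\bar h^s .$$

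Since $|d^s-\xi^s|\le k$, we have $|d^s|\le\sigma\sqrt{2L}+k$ for all $s\in\Sigma_a$, except with probability $2mSe^{-L}$. The logarithmic derivative of the density is then at most $m\Gamma k(\sqrt{2L}+2\Gamma k)\le\eta$ in absolute value. The density integrates to one, and the claim follows. □

## 5 A Branch-and-Bound Algorithm

The algorithm bisects cubes. It brackets the value of each cube by an inner search, which branches on the functions $t_a$. A *node* is a cell for which a first-stage problem is solved. The operations in italics are specified in the subsections below. A minimum over an empty list is $+\infty$.

**The Algorithm**

Initialization: *Preprocess* the problem. Set $k\leftarrow k_0$, and let $\mathcal L$ be the list of the cubes of side $k$ that tile $P^0$.

Iteration, repeated while $k>1/S$:

- Step 1: Run Bracket$(K)$ for each $K\in\mathcal L$, obtaining $\beta(K)$ and $\alpha(K)$.
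- Step 2: Set $U\leftarrow\min_{K\in\mathcal L}\alpha(K)$. Fathom every $K$ with $\beta(K)>U$.
- Step 3: Replace each remaining cube by its $2^m$ subcubes of side $k/2$. Set $k\leftarrow k/2$.

Termination: *Resolve* every $K\in\mathcal L$. Return a first-stage solution that attains the least value found in this step.

**Bracket$(K)$**

Start with the list $\{K\}$. For $\delta=2\Gamma S,\ \Gamma S,\ \Gamma S/2,\dots$, as long as $\delta\ge Sk^2$, perform the following round.

- Step a: *Branch*, replacing each listed cell by the $\delta$-cells it contains.
- Step b: *Bound* each listed cell $P$, obtaining $\beta_P$ and $\alpha_P$.
- Step c: Set $\beta(K)\leftarrow\min_P\beta_P$ and $\alpha(K)\leftarrow\min_P\alpha_P$. Fathom every $P$ with $\beta_P=+\infty$ or $\beta_P>\alpha(K)$.

### 5.1 Preprocessing

For each $s$, read the tables of the lattice cubes that meet $h^s+P^0$. There are at most $(2\Gamma+2)^m$ of them. No second-stage problem is solved afterwards. Classifying a scenario relative to a cube and finding $\tau_s,v_s^-,J_s$ takes $C$ operations.

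### 5.2 Branching

At accuracy $\delta$, a simple scenario is *heavy* if $J_s>\delta$, and *light* otherwise. Put

$$V_a(\delta)=\sum_{s\in\Sigma_a}\min\{1,(J_s/\delta)^2\},$$

and let $M_a(\delta)$ be the least element of $\{1,2,4,\dots\}$ that is at least $V_a(\delta)$. Thus $M_a(\delta)\le2S$. The *grid* in direction $a$ divides $[0,1]$ into $M_a(\delta)$ equal intervals.

The *$\delta$-cells* are obtained by cutting $K$ along the following hyperplanes:

- $t_a(\chi)=t$, for each $a$ and each grid point $t$;
- $t_a(\chi)=\tau_s$, for each $a$ and each heavy $s\in\Sigma_a$;
- if $Sk^2\le1$, the walls meeting $h^s+K$, translated by $-h^s$, for each rough $s$.

In the first round, every grid has one interval and no scenario is heavy. When $\delta$ is halved, $M_a$ is multiplied by 1, 2 or 4, and heavy scenarios remain heavy. The subdivisions are therefore nested.

### 5.3 Bounding

For a $\delta$-cell $P$, we construct an affine approximation $\ell_P$ of $\Psi$. Affine scenarios are kept exactly. Each residual scenario is replaced by its value at an interior point of $P$. Each simple scenario is replaced by the step function in (2).

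Heavy steps are constant on the interior of $P$. The light steps of type $a$ add up to $W_a(t_a(\chi))$, where

$$W_a(t)=\sum_{s\in\Sigma_a\text{ light}}J_s\,1[t>\tau_s].$$

Let $[t_0,t_1]$ be the grid interval containing $t_a(P)$. On it, replace $W_a(t)$ by

$$W_a(t_0)+(t-t_0)\sum_{s\in\Sigma_a\text{ light}}J_s,\tag{3}$$

and let $\omega_a$ be the supremum of the absolute error on $[t_0,t_1]$. This number is computed by scanning the sorted thresholds. Let $\ell_P$ be the sum of all the resulting functions, and set

$$e_P=\Gamma k\,n(K)+\Gamma n'(K)\,1[Sk^2>1]+\sum_{a}\omega_a,\tag{4}$$

$$\beta_P=\operatorname{val}(P;\ell_P)-e_P,\qquad\alpha_P=\operatorname{val}(P;\ell_P)+e_P .$$

**Proposition 5.1.** *We have $\beta_P\le\operatorname{val}(P)\le\alpha_P$. If $e_P\le e$ for all cells bounded in a round, then after that round*

$$\beta(K)\le\operatorname{val}(K)\le\alpha(K)\le\beta(K)+2e,$$

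*and every unfathomed cell satisfies $\operatorname{val}(P)\le\operatorname{val}(K)+4e$.*

**Proof:** The error for a residual scenario is at most $\Gamma$, by (A2). Unless the scenario is rough and $Sk^2>1$, the interior of $h^s+P$ meets no wall, and (A3) reduces the error to $\Gamma k$. Together with (2), this gives $|\Psi-\ell_P|\le e_P$ almost everywhere on $P$. Lemma 3.1(i) proves the first claim.

The other claims are trivial if $\operatorname{val}(K)=+\infty$. Otherwise, by induction and Lemma 3.1(ii), the list always contains a cell $P^*$ with value $\operatorname{val}(K)$. Indeed, such a cell is not fathomed, because $\beta_{P^*}\le\operatorname{val}(K)\le\alpha(K)$. The displayed inequalities follow. An unfathomed cell satisfies $\operatorname{val}(P)\le\beta_P+2e\le\alpha(K)+2e\le\operatorname{val}(K)+4e$. □

### 5.4 Resolving Small Cubes

To resolve $K$, take each simple or residual scenario $s$ and each lattice cube that meets $h^s+K$. Cut $K$ along the hyperplanes of the corresponding table, translated by $-h^s$. This produces at most $C(1+n(K))^m$ cells. On the interior of each, $\Psi$ is affine, so one first-stage problem gives the value of the cell exactly.

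## 6 Proof of the Complexity Bound

**Proposition 6.1.** *Under (A1)–(A4), the algorithm returns an optimal solution of (SIP) after at most $CS^{2m+1}$ nodes.*

**Proof:** By Lemma 3.1 and Proposition 5.1, we always have $U\ge z^*$, and $\mathcal L$ always contains a cube of value $z^*$. The termination step therefore finds a cell of value $z^*$. Its solution is optimal by Lemma 3.1(iii).

All cubes have side at least $1/(CS)$, so there are at most $CS^m$ possible cubes over all levels. Each cube has at most $CL\le CS$ rounds. Each round, or resolution, uses at most $CS$ hyperplanes and hence at most $CS^m$ cells. □

We now assume (A5). In Lemmas 6.2 and 6.4, we fix $K$, $a$ and $\delta$, condition on $\mathcal F_a$, and assume the density bounds of Lemma 4.3. The densities then lie in $[1/2,2]$ and differ from 1 by at most $2\eta$. We write $V=V_a(\delta)$ and $M=M_a(\delta)$.

**Lemma 6.2.** *With probability at least $1-CSe^{-L}$, every grid interval contains at most $CL$ heavy thresholds and has*

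$$\omega_a\le CL\delta+2\eta\Gamma n(K).$$

**Proof:** There are at most $V$ heavy scenarios. The expected number of their thresholds in a grid interval is at most $2V/M\le2$, and (1) gives the first claim.

Fix $t$ in a grid interval $[t_0,t_1]$. Then $W_a(t)-W_a(t_0)$ is a sum of independent variables in $[0,\delta]$, with variance at most $2\delta^2V/M\le2\delta^2$. Its mean is within $2\eta\Gamma n(K)$ of the linear term in (3). By (1), the claimed error bound holds at $t$ except with probability $2e^{-L}$.

The supremum of the error is attained at an endpoint or as a one-sided limit at a threshold. For a threshold $\tau_s$, condition on its value and apply the same argument to the other scenarios. Scenario $s$ itself adds at most $2\delta$. A union bound over the at most $3S$ endpoints and thresholds completes the proof. □

We next need an anticoncentration inequality that holds for arbitrary weights and remains useful in the lower tail.

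**Lemma 6.3.** *Let $Z=\sum_{i=1}^nJ_i\epsilon_i$, where the $\epsilon_i$ are independent fair bits and $J_i\ge\rho>0$. Let $d\ge0$ and $r=\lfloor d/\rho\rfloor+1$. If $n\ge144r^2L$, then for every real $y$,*

$$\Pr(Z\le y+d)\le3\Pr(Z<y)+e^{-L}.$$

**Proof:** Let $N=\sum_i\epsilon_i$. By Hoeffding's inequality, $N\ge n/2-\sqrt{nL}$ except with probability $e^{-L}$. Fix $j\le n$ in this range. Given $N=j$, the ones form a uniform $j$-subset. Deleting $r$ of them at random gives a uniform $(j-r)$-subset and lowers $Z$ by more than $d$. Hence

$$\Pr(Z\le y+d\mid N=j)\le\Pr(Z<y\mid N=j-r).$$

Put $\theta=4\sqrt{L/n}\le1/(3r)$. Since $r\le\sqrt{nL}$,

$$\frac{\Pr(N=j)}{\Pr(N=j-r)}\le\Big(\frac{n-j+r}{j-r}\Big)^r\le\Big(\frac{1+\theta}{1-\theta}\Big)^r\le\Big(1+\frac1r\Big)^r<3 .$$

Multiply the two inequalities and sum over $j$. □

Let $G^a$ be obtained from $\Psi$ by replacing the scenarios of $\Sigma_a$ by their step functions. Then

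$$G^a(\chi)=G_0(\chi)+\sum_{s\in\Sigma_a}J_s\,1[t_a(\chi)>\tau_s],$$

where $G_0$ is determined by $\mathcal F_a$. For a closed interval $I\subseteq[0,1]$ of positive length, let $K_I=\{\chi\in K\mid t_a(\chi)\in I\}$. Given $\Lambda\ge1$, call $I$ *competitive* if

$$\operatorname{val}(K_I;G^a)\le\operatorname{val}(K;G^a)+\Lambda\delta<+\infty .$$

The following lemma is the central step. It uses no property of $G_0$, $X$ or $c$ beyond the fact that they are fixed.

**Lemma 6.4.** *With probability at least $1-CSe^{-L}$, at most $C\Lambda^2L^3$ grid intervals are competitive.*

**Proof:** Let $q$ be the least power of two with $q\ge2304\Lambda^2L^2$. We may assume $M>q$, so that $V>M/2$.

*Choice of scenarios.* Relabel $\Sigma_a$ so that $J_1\ge J_2\ge\cdots$. Since $\sum_{i\le S}1/i\le L$, some index $\nu$ satisfies $\nu\min\{1,(J_\nu/\delta)^2\}\ge V/L$. Put $\rho=\min\{\delta,J_\nu\}$ and $r=\lfloor\Lambda\delta/\rho\rfloor+1$. Then

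$$\nu\ge\frac{M\delta^2}{2L\rho^2},\qquad r\le\frac{2\Lambda\delta}{\rho}.$$

Each threshold has density at least $1/2$, so its law is an equal mixture of the uniform law and another law. We may therefore mark each $i\le\nu$ independently with probability $1/2$, in such a way that marked thresholds are uniform.

*Independent block values.* Group consecutive grid intervals into blocks $B_1,\dots,B_{M/q}$ of $q$ intervals each. Fix a residue modulo 3, and consider the indices $j$ in this residue class with $1<j<M/q$. Let $N_j$ be the set of marked $i$ with $\tau_i\in B_{j-1}\cup B_{j+1}$. These sets are almost surely disjoint. The size of $N_j$ is binomial with mean

$$\nu q/M\ge qr^2/(8L\Lambda^2)\ge288r^2L .$$

By (1), all these sizes are at least $144r^2L$, except with probability $4Se^{-L}$.

Condition on such sets $N_j$ and on all thresholds outside them. The indicators $\epsilon_i=1[\tau_i\in B_{j-1}]$, for $i\in N_j$, are independent fair bits. On $K_{B_j}$, a step with $i\in N_j$ equals $J_i\epsilon_i$ almost everywhere. A step with $i\in N_{j'}$ equals $J_i$ if $j'<j$, and $0$ if $j'>j$. All other terms of $G^a$ are fixed. Consequently,

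$$Z_j:=\operatorname{val}(K_{B_j};G^a)=\mu_j+\sum_{i\in N_j}J_i\epsilon_i$$

with constants $\mu_j$, and the $Z_j$ are independent.

*Counting.* Discard the indices with $\mu_j=+\infty$. We claim that at most $CL$ of the remaining blocks are competitive, except with probability $3e^{-L}$. We may assume that more than $L$ remain. Let $y$ be the least real number with $\sum_j\Pr(Z_j\le y)\ge L$. By independence, $\min_jZ_j\le y$ except with probability $e^{-L}$. In that case $\operatorname{val}(K;G^a)\le y$, and every competitive block has $Z_j\le y+\Lambda\delta$.

By the choice of $y$, we have $\sum_j\Pr(Z_j<y)\le L$. Lemma 6.3 now gives

$$\sum_j\Pr(Z_j\le y+\Lambda\delta)\le3L+2Se^{-L}\le4L .$$

The claim follows from (1).

Summing over the three residues and adding the first and last blocks leaves at most $CL$ competitive blocks. Every competitive grid interval lies in a competitive block, and $q\le C\Lambda^2L^2$. □

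**Lemma 6.5.** *With probability at least $1-CS^{-2m-3}$, the following holds for all possible cubes $K$ at all levels. If $k\le1/S$, resolving $K$ takes at most $CL^m$ nodes. If $k>1/S$, then Bracket$(K)$ takes at most $CL^{8m+1}$ nodes and gives*

$$\alpha(K)\le\beta(K)+CL^2Sk^2 .$$

**Proof:** We impose the conclusions of Lemmas 4.2, 4.3, 6.2 and 6.4 for all cubes, and for all their directions and rounds. The deterministic value of $\Lambda$ is chosen below. There are at most $CS^m$ cubes and $CS$ rounds, so the failure probability is at most $CS^{m+2}e^{-L}\le CS^{-2m-3}$.

If $k\le1/S$, then $n(K)\le CL$, and Section 5.4 gives the claim.

Let $k>1/S$. Then $n(K)\le CSkL$. Also, $n'(K)\le CSk^2L$ if $Sk^2>1$, and $n'(K)\le CL$ otherwise. Insert these bounds and Lemma 6.2 in (4). Since $\eta\le CkL$ and $\delta\ge Sk^2$, we obtain

$$e_P\le C_1L^2\delta$$

for every $\delta$-cell, with a fixed $C_1\ge1$ of the same kind as $C$. The last round has $\delta<2Sk^2$, so Proposition 5.1 gives the bound on $\alpha(K)$.

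Take $\Lambda=6C_1L^2$. By (2), $|G^a-\Psi|\le\Gamma k\,n(K)\le C_1L^2\delta$ almost everywhere on $K$. By Proposition 5.1 and Lemma 3.1(i), every unfathomed $\delta$-cell $P$ satisfies

$$\operatorname{val}(P;G^a)\le\operatorname{val}(K;G^a)+\Lambda\delta .$$

Thus, for every $a$, the set $t_a(P)$ lies in one of at most $CL^7$ competitive grid intervals.

In the next round, each such interval splits into at most four grid intervals, each containing at most $CL$ heavy thresholds. Rough scenarios contribute at most $CL$ further hyperplanes. Every cell generated in that round is therefore a cell of one arrangement of at most $CL^8$ hyperplanes in $K$. There are at most $CL^{8m}$ such cells. The first round has at most $CL^m$ cells, and there are at most $CL$ rounds. □

It remains to count the cubes. This is the only place where the noise in $c$ is used.

**Lemma 6.6.** *Fix $h^1,\dots,h^S$, a level $k$, and $\lambda\ge1$. The expected number of cubes $K$ of that level with $\operatorname{val}(K)\le z^*+\lambda^2Sk^2$ is at most $C\lambda^m$.*

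**Proof:** Since $\|T\|\le\Gamma$, we can write $\zeta=\zeta'+\gamma T$ with independent Gaussian vectors $\zeta'$ and $\gamma$. Here $\gamma\in\mathbb R^m$ has covariance $(\sigma/\Gamma)^2I$, and $\zeta'$ has covariance $\sigma^2(I-T^\top T/\Gamma^2)$. Fix $\zeta'$. Let $E_K$ be the set of $\gamma$ for which $K$ is counted, and let $l_K$ be the lower corner of $K$.

Take $\gamma\in E_K$ and $\gamma'\in E_{K'}$. Let $x$ attain $\operatorname{val}(K)$ under $\gamma$, and put $\chi=Tx$ and $g=(\bar c+\zeta')x+\Psi_K(\chi)/S$. Define $\chi'$ and $g'$ in the same way for $K'$ and $\gamma'$. Under any cost, $z^*$ is at most the value of any cube. Hence

$$g+\gamma\chi\le g'+\gamma\chi'+\lambda^2k^2,\qquad g'+\gamma'\chi'\le g+\gamma'\chi+\lambda^2k^2 .$$

Adding gives $(\gamma-\gamma')(\chi-\chi')\le2\lambda^2k^2$.

Suppose that $\gamma-l_K=\gamma'-l_{K'}$, and put $d=l_K-l_{K'}=\gamma-\gamma'$. Since $\|\chi-\chi'-d\|\le\sqrt m\,k$, we get $\|d\|^2-\sqrt m\,k\|d\|\le2\lambda^2k^2$. Therefore $\|d\|\le(\sqrt m+\sqrt2\lambda)k$. It follows that no point belongs to more than $C\lambda^m$ of the sets $E_K-l_K$. With $\phi$ the density of $\gamma$,

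$$\sum_K\Pr(\gamma\in E_K)=\int\sum_K1[u\in E_K-l_K]\,\phi(u+l_K)\,du\le C\lambda^m\int\sup_{|l|\le\Gamma}\phi(u+l)\,du .$$

The last integral is at most $(1+\Gamma^2/\sigma)^m\le C$. □

**Theorem 6.7.** *Under (A1)–(A4), the algorithm reads at most $(2\Gamma+2)^m$ tables per scenario and returns an exact optimal solution of (SIP). If (A5) also holds, the expected number of nodes, and hence of first-stage problems, is at most*

$$C(\ln S)^{9m+2},$$

*and the expected number of other arithmetic operations is at most $CS(\ln S)^{9m+3}$. For fixed $m$, the factor $C$ is polynomial in $\Gamma$.*

**Proof:** Correctness is Proposition 6.1. Let $\mathcal E$ be the event of Lemma 6.5. On $\mathcal E$, a listed cube of value $z^*$ gives $U\le z^*+CL^2Sk^2$. Every cube that survives Step 2 therefore satisfies $\operatorname{val}(K)\le z^*+CL^2Sk^2$. By Lemma 6.6, the expected number of cubes with this property is at most $CL^m$ per level.

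There are at most $CL$ levels and $CL^m$ initial cubes. Hence the expectation of $1_{\mathcal E}$ times the number of processed cubes is at most $CL^{m+1}$. On $\mathcal E$, each cube costs at most $CL^{8m+1}$ nodes. By Proposition 6.1, the complement of $\mathcal E$ contributes at most $C$ to the expected number of nodes.

Classifying scenarios, sorting thresholds and forming (4) take at most $CSL$ operations per node. Cells are generated by inserting hyperplanes one at a time. Each intersection test is a linear program in fixed dimension, which takes time linear in the number of inequalities [17]. In Bracket, a cell needs at most $2|\mathcal A|+2m$ inequalities, so this costs $CS$ per node. In a resolution it costs $C(1+n(K))^2$ per node. The work per node is thus at most $CSL$ on $\mathcal E$, and at most $CS^2$ always. The complement of $\mathcal E$ again contributes at most $C$. □

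## 7 Extensions

The technology matrix may depend on the scenario if it takes few values.

**Corollary 7.1.** *Suppose that scenario $s$ has a matrix $T^s\in\{T_1,\dots,T_\nu\}$, where each $T_i$ satisfies the bounds in (A1), and that the oracle is available for the stacked matrix. Then Theorem 6.7 holds for a randomized, always exact algorithm, with $m$ replaced by $\nu m$ and $\Gamma$ by $2\nu\Gamma$.*

**Proof:** Use the tender $(T_1x,\dots,T_\nu x)$. Regard $v_s$ as a function on $\mathbb R^{\nu m}$ that depends on one block, and place a copy of $\mathcal A$ in each block. The algorithm fills the unused blocks of $h^s$ with independent standard Gaussians. This leaves the problem unchanged, and the assumptions hold in the larger space. □

For blocks of bounded size, the oracle and the tables can be included in the running time.

**Corollary 7.2.** *Consider second stages as in Proposition 2.1. Let $X\subseteq[-R,R]^{n_1}$ be a nonempty mixed-integer polyhedral set whose constraint matrix has no repeated rows. Suppose that this matrix and the matrices $T^s$ are integral, with entries at most $\Delta$ in absolute value. Let all components of $c$ and the $h^s$ carry independent Gaussian noise of standard deviation at least $\sigma$. For every $\varepsilon>0$, the problem is solved exactly with an expected number of arithmetic operations at most*

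$$g(n_1,n_2,m,\Delta,R,1/\sigma,1/\varepsilon)\;S^{1+\varepsilon},$$

*for a suitable function $g$.*

**Proof:** There are at most $(2\Delta+1)^{mn_1}$ distinct matrices $T^s$, so Corollary 7.1 applies. A first-stage problem is solved by enumerating its integer part and solving linear programs in fixed dimension. Any fixed power of $\ln S$ is $O(S^\varepsilon)$. □

We do not treat technology matrices with continuously distributed entries. Their jumps do not combine into finitely many univariate functions.

## 8 Lower Bounds

### Bounds That Treat Scenarios Separately

For a convex set $P\subseteq X$, a *scenario-wise bound* is a number that is at most

$$\inf_{x\in P}\Big\{Scx+\sum_su_s(x)\Big\},$$

where each $u_s$ is convex on $P$ and satisfies $u_s(x)\le\Psi^s(Tx)$ there. The lower-corner bound of [2] and the bounds from single-scenario Benders cuts are of this kind. So is the Lagrangian bound of [5]: for multipliers $\lambda_s$ summing to $Sc$, take $u_s(x)=\inf_{x'\in P}\{\lambda_sx'+\Psi^s(Tx')\}-\lambda_sx$.

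The leaves of an exact branch-and-bound tree cover $X$, and each has a bound of at least $z^*$. The next theorem therefore applies to every rule for branching on the first stage that produces convex nodes. The scale $S^{-1/3}$ in its proof is that of Kim and Pollard [15].

**Theorem 8.1.** *Let $X=[-1,0]^m$, $T=I$ and $v_s(b)=\sum_j\max\{0,\lceil b_j\rceil\}$. Let $c,h^1,\dots,h^S$ be independent standard Gaussian vectors, so that (A1)–(A5) hold with $\Gamma=2m$. For fixed $m$ and large $S$, the following holds with probability bounded away from zero. Every cover of $X$ by convex sets that have scenario-wise bounds at least $z^*$ has $\Omega(S^{m/3}/\ln^mS)$ members.*

**Proof:** Let $\psi(t)=\mathrm E\max\{0,\lceil t+\xi\rceil\}$, where $\xi$ has the standard Gaussian density $\phi$. Then

$$\psi'(t)=\sum_{i\ge0}\phi(i-t),\qquad\psi''(t)=\sum_{i\ge0}(i-t)\phi(i-t).$$

Both lie between positive constants on $[-1,0]$. With positive probability, there is an $x^*\in[-3/4,-1/4]^m$ with $c_j=-\psi'(x_j^*)$ for all $j$. Fix such a $c$.

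Almost surely, a scenario has at most one jump per coordinate in $X$. With probability $1-o(1)$, the following two statements hold.

(a) For every coordinate and every interval $I\subseteq[-1,0]$ of length $d$, the number of jumps in $I$ is within $C(\sqrt{SdL}+L)$ of $S\int_I\psi'$.

(b) In every cube of side $S^{-1/2}$ in $X$, at most $CL$ scenarios jump in two or more coordinates.

For (a), apply (1) to the intervals whose endpoints are multiples of $1/S$, and compare any other interval with the nearest ones. For (b), apply (1) to a family of $CS^{m/2}$ cubes of side $2S^{-1/2}$, chosen so that every smaller cube in question lies in one of them. The expected count in each is at most $C$.

Put $d_j=|x_j-x_j^*|$. By (a), $F(x)-F(x^*)$ is a sum of $m$ terms. The $j$th is within $C(\sqrt{Sd_jL}+L)$ of a number between $Sd_j^2/C$ and $CSd_j^2$. Minimizing over $d_j$ gives $z^*\ge F(x^*)-CS^{1/3}L$. Hence, on $Q=\{x\mid|x-x^*|\le S^{-1/3}\}$,

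$$F(x)\le z^*+CS^{1/3}L.\tag{5}$$

Let $w=\kappa S^{-2/3}L$, where $\kappa$ is a constant to be chosen. Suppose that a convex set $P$ contains points $x^0,x^1\in Q$ with $|x^1-x^0|=x_j^1-x_j^0=w$. Let $\bar x$ be their midpoint. For large $S$, (a) and (b) give at least $Sw/C$ scenarios that jump in coordinate $j$ strictly between $x_j^0$ and $\bar x_j$ and have no other jump on the segment. For each of them,

$$u_s(\bar x)\le\tfrac12\big(\Psi^s(x^0)+\Psi^s(x^1)\big)=\Psi^s(\bar x)-\tfrac12 .$$

Every scenario-wise bound on $P$ is therefore at most $F(\bar x)-Sw/C$. For large $\kappa$, this is less than $z^*$ by (5).

Each member of the cover thus meets $Q$ in a convex set of diameter at most $w$, and hence of volume at most $w^m$. At least $(2S^{-1/3}/w)^m$ members are needed. □

### Instances Without Noise

Finally, worst-case hardness persists under our deterministic assumptions. The reduction is of a known type; compare [4] and [6].

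**Proposition 8.2.** *Under (A1)–(A4) with $\Gamma=2m$, and with two integer variables per scenario, (SIP) is W[1]-hard in $m$. Under the Exponential Time Hypothesis, it has no algorithm with running time $g(m)S^{o(m)}$.*

**Proof:** Take a graph on $\{1,\dots,n\}$ and a clique size $d$. Let $X=[0,1]^d$, $c=0$ and $Tx=(x,-x)$, so that $m=2d$. For each $i<j$ and each ordered pair $(u,u')$ of adjacent vertices, create a scenario that minimizes $2y_0-y_1$ over $y_0\in\mathbb Z_+$ and $y_1\in\{0,1\}$, subject to

$$y_0-y_1\ge\pm(x_i-u/n)-1,\qquad y_0-y_1\ge\pm(x_j-u'/n)-1,$$

and $y_0\ge\pm x_l-1$ for $l\ne i,j$. Assumptions (A1)–(A4) hold.

On $X$, this scenario has value $-1$ if $(x_i,x_j)=(u/n,u'/n)$, and $0$ otherwise. Hence $z^*=-\binom d2$ exactly when the graph has a clique of size $d$. Since $S\le d^2n^2$, both claims follow from the corresponding results for the clique problem; see [8]. □

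## References

[1] S. Ahmed and A. Shapiro. The sample average approximation method for stochastic programs with integer recourse. Technical report, Georgia Institute of Technology, 2002.

[2] S. Ahmed, M. Tawarmalani, and N. V. Sahinidis. A finite branch-and-bound algorithm for two-stage stochastic integer programs. *Mathematical Programming*, 100:355–377, 2004.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[4] C. Brand, M. Koutecký, A. Lassota, and S. Ordyniak. Sometimes, convex separable optimization is much harder than linear optimization, and other surprises. arXiv:2111.08048, 2021.

[5] C. C. Carøe and R. Schultz. Dual decomposition in stochastic integer programming. *Operations Research Letters*, 24:37–45, 1999.

[6] T. M. Chan. A (slightly) faster algorithm for Klee's measure problem. *Computational Geometry*, 43:243–250, 2010.

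[7] T. M. Chan. Klee's measure problem made easy. In *Proceedings of FOCS*, 410–419, 2013.

[8] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72:1346–1367, 2006.

[9] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[10] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. In *Proceedings of ESA*, 2021.

[11] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in poly(n)-time. *Mathematical Programming*, 200:569–587, 2023.

[12] S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383, 2026.

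[13] K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5:253–265, 1994.

[14] J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. In *Advances in Neural Information Processing Systems 31*, 2018.

[15] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18:191–219, 1990.

[16] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

[17] N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31:114–127, 1984.

[18] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[19] R. Schultz, L. Stougie, and M. H. van der Vlerk. Solving stochastic programs with integer recourse by enumeration: A framework using Gröbner basis reductions. *Mathematical Programming*, 83:229–252, 1998.

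[20] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

[21] N. van der Laan and W. Romeijnders. A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models. *Operations Research*, 72:2190–2214, 2024.

[22] P. Zhang and R. Jiang. Generalized dual decomposition. arXiv:2605.14273, 2026.
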